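# A Short Proof of Memory Shrinkage in Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The memory shrinkage theorem of Jain and Tyagi says that every $m$-state probabilistic counter has two coin biases, about $1/\sqrt m$ apart, under which it essentially stays in the same $O(\sqrt m)$ states. We prove this theorem by maximizing one function, the log-partition function minus a parabola. At the maximizer the state is sub-Gaussian, and a Chernoff bound gives the theorem with its original constants, as well as a better dependence on the tail probability. The same step gives short proofs of their divergence bound and their memory lower bound. In particular, for $\delta\le\min\{1,\alpha/2\}$, estimating odds in $[a,a2^\alpha]$ within a factor $2^{\pm\delta}$ with error probability $\epsilon\le 1/4$ takes $\log(\alpha/\delta^2)+\log\log(1/\epsilon)+O(1)$ bits. This confirms the dependence on $\epsilon$ that they conjectured.**

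## I. Introduction

Why does a machine with $m$ states estimate the bias of a coin so much less accurately than it tests it? It can separate two prescribed biases at distance of order $1/m$ [5], yet its worst-case estimation error is at least of order $1/\sqrt m$ [8]. Jain and Tyagi [6] explained the gap by their *memory shrinkage theorem*. After reducing the machine to an exponential family on $m$ points, they showed that somewhere in the range of the parameter only $O(\sqrt m)$ of these points are in effective use. From this they derived the memory needed for estimation with multiplicative accuracy.

The proof in [6] works with quantiles. It uses stochastic monotonicity of the family, the resulting monotonicity of quantiles, a lemma comparing the quantiles at one parameter with the medians at others, and an averaging argument over a geometric grid. A separate argument with nested intervals then bounds the divergence between neighboring distributions. As printed, that argument gives the square root of the stated bound, and the remaining step is omitted for space.

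We replace these steps by one observation. Subtract a parabola from the log-partition function and take a global maximum. Maximality is then exactly a sub-Gaussian bound for the state. The shrinkage theorem follows by Markov's inequality, and the divergence bound is the logarithm of the same sub-Gaussian bound. Nothing else is needed except one derivative and Jensen's inequality.

The shorter argument also proves more. A single parameter works for all separations and all tail levels $2^{-t}$, and the effective support grows like $\sqrt t$ rather than $t$. The resulting memory lower bound has the dependence on the error probability conjectured in [6, Section V]. It also shows that the Gaussian counters introduced there are asymptotically optimal, including the leading constant.

Estimation with finite memory goes back to [5], [9], [8]. More recently, Berg, Ordentlich and Shayevitz [1] showed that deterministic machines attain the optimal order of quadratic risk. Their survey [2] describes the shrinkage theorem, of which we know no earlier proof other than the original one. Our tools are classical. Touching a graph by a paraboloid is a standard device for elliptic equations (see [10]). The difference between a parabola and a log-Laplace transform is central to the analysis of Curie–Weiss models by Ellis and Newman [4]. The closest idea known to us is due to Klartag [7], who finds an exponential tilt with small covariance determinant because the gradient of the log-Laplace transform has bounded range. We also use Chernoff's method [3] and Le Cam's two-point method. What we add is the application of these ideas to memory shrinkage.

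Section II fixes the model and states the results. Section III proves the shrinkage theorem and the lower bounds, and Section IV proves the matching upper bound. Section V comments on the method.

## II. Formulation and main results

Throughout, $\log$ has base 2 and $[m]=\{1,\dots,m\}$.

### A. From machines to exponential families

An $m$-state estimator reads independent $\mathrm{Ber}(p)$ bits, updates its state by a time-invariant randomized rule, and outputs a function of the state. It is judged under the long-run distribution of the state. For $0<p<1$, write $\theta=p/(1-p)$. Leighton and Rivest [8] showed that the long-run probability of state $j$ has the form
$$\frac{\sum_{i\in[m]}a_{ij}\theta^i}{\sum_{i,k\in[m]}a_{ik}\theta^i},$$
with $a_{ij}\ge0$ independent of $p$. As observed in [6], the state can therefore be generated, without knowledge of $p$, from a sample $M$ of
$$P_\theta(i)=\frac{a_i\theta^i}{\sum_{k\in[m]}a_k\theta^k},\qquad i\in[m],\tag{1}$$
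where $a_i=\sum_j a_{ij}$.

Conversely, any positive weights $a_i$ are realized by a *probabilistic counter*. On heads it moves from $i<m$ to $i+1$ with probability $\min\{1,a_{i+1}/a_i\}$. On tails it moves from $i>1$ to $i-1$ with probability $\min\{1,a_{i-1}/a_i\}$. Otherwise it stays put. Detailed balance shows that its stationary distribution is (1).

This reduction serves only to interpret the results. The theorems below, like their counterparts in [6], concern the family (1). We allow any weights $a_i\ge0$ that are not all zero.

### B. Shrinkage and memory complexity

For $a,\alpha>0$, let $\mathcal I_{a,\alpha}=[a,a2^\alpha]$. For $t\ge0$, the $t$-essential upper and lower bounds of [6] are
$$u_\theta(t)=\sup\{x:P_\theta(M\ge x)\ge2^{-t}\},\qquad l_\theta(t)=\inf\{x:P_\theta(M\le x)\ge2^{-t}\}.$$
The effective number of states used by two parameters is measured by
$$W_t(\theta,\theta')=\max\{u_\theta(t),u_{\theta'}(t)\}-\min\{l_\theta(t),l_{\theta'}(t)\}.$$

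**Theorem 1** (Memory shrinkage). *For every family (1) and every interval $\mathcal I_{a,\alpha}$, there is a $\theta\in\mathcal I_{a,\alpha}$ such that, for all $t\ge0$ and $\delta\ge0$,*
$$W_t(\theta,2^\delta\theta)\le2\sqrt{\frac{2tm}{\alpha}}+\frac{2\delta m}{\alpha}.\tag{2}$$
*Consequently, whenever $0\le\delta\le3\sqrt{\alpha/m}$,*
$$W_t(\theta,2^\delta\theta)\le(2t+7)\sqrt{\frac m\alpha}.\tag{3}$$
*Moreover, some $\theta\in[1/2,1]$ and $\theta'>\theta+1/\sqrt m$ satisfy, for all $t\geq 0$,*
$$W_t(\theta,\theta')\le(2t+7)\sqrt m.\tag{4}$$

Theorem 3 of [6] consists of (3) for $0<\delta<\sqrt{\alpha/m}$, together with (4). The proof also gives Corollary 4 of [6], with an explicit constant and no restriction on $\delta$.

**Corollary 2.** *The parameter $\theta$ in (2) can be chosen so that also, for every real $\delta$,*
$$D(P_\theta\|P_{2^\delta\theta})\le\frac{m\delta^2}{2\alpha}.$$

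Next, let $m^*$ be the least $m$ for which
$$\inf_{(a_i),\,\hat\theta}\ \sup_{\theta\in\mathcal I_{a,\alpha}}P_\theta\left(\left|\log\frac{\hat\theta(M)}{\theta}\right|\ge\delta\right)\le\epsilon,$$
where $\hat\theta$ ranges over maps $[m]\to(0,\infty)$. The memory complexity in bits is $C(\epsilon,\alpha,\delta)=\log m^*$. If $\alpha<2\delta$, the constant estimate $a2^{\alpha/2}$ never errs, so $C=0$. The remaining case is as follows.

**Theorem 3.** *Let $0<\epsilon\le1/4$, $L=\log(1/\epsilon)$ and $0<2\delta\le\alpha$. Put $\beta=\max\{\alpha/4,\ \alpha-2\delta\}$. Then*
$$\max\left\{\frac{2\beta}{\delta^2}\big(\sqrt L-1\big)^2,\ \frac{\alpha}{2\delta}\right\}\le m^*\le\left\lceil\frac{2\alpha L}{\delta^2}+\frac\alpha\delta\right\rceil.\tag{5}$$

Since $L\ge2$, we have $(\sqrt L-1)^2\ge L/12$. Thus (5) places $m^*$ between $1/26$ and $2$ times $\alpha(L+\delta)/\delta^2$, and
$$C(\epsilon,\alpha,\delta)=\log\frac{\alpha}{\delta^2}+\log\left(\log\frac1\epsilon+\delta\right)+O(1),\tag{6}$$
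with an absolute constant. If $\epsilon\to0$ and $\delta/\alpha\to0$ with $\delta$ bounded, (5) gives
$$m^*=(2+o(1))\frac{\alpha}{\delta^2}\log\frac1\epsilon.\tag{7}$$

*Remark 1.* Theorem 5 of [6] reads $C=\log(\alpha/\delta^2)+O(\log\log(1/\epsilon))$. This follows from (6) when $\alpha\ge2\delta$ and $\delta$ is bounded. These conditions are not written in [6], but some such conditions are necessary. For fixed $\epsilon$, the formula fails when $\alpha=\delta\to0$, since then $C=0$. By (6), it also fails when $\alpha\ge2\delta\to\infty$.

## III. Proofs of the shrinkage theorem and the lower bounds

Write $\mathbb E_\theta$ for expectation under $P_\theta$.

**Lemma 4** (A sub-Gaussian parameter). *Let $v=m/\alpha$. There is a $\theta\in\mathcal I_{a,\alpha}$ such that, with $\mu=\mathbb E_\theta M$ and $Y=M-\mu$,*
$$1\le F(h):=\mathbb E_\theta\,2^{hY}\le2^{vh^2/2}\qquad\text{for all }h\in\mathbb R.\tag{8}$$

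*Proof.* Let
$$g(x)=\log\sum_{i\in[m]}a_i(a2^x)^i-\frac{vx^2}{2},\qquad\text{so that}\qquad g'(x)=\mathbb E_{a2^x}M-vx.$$
Since $0\le M\le v\alpha$, the function $g$ increases for $x<0$ and decreases for $x>\alpha$. It therefore attains its maximum over $\mathbb R$ at some $x_*\in[0,\alpha]$. Take $\theta=a2^{x_*}$. Then $g'(x_*)=0$ gives $\mu=vx_*$, and hence
$$\log F(h)=g(x_*+h)-g(x_*)+\frac{vh^2}2\le\frac{vh^2}2.$$
The bound $F(h)\ge1$ is Jensen's inequality. □

Fix this $\theta$ and abbreviate $Q_d=P_{2^d\theta}$. By (1),
$$Q_d(i)=P_\theta(i)\,\frac{2^{d(i-\mu)}}{F(d)}.\tag{9}$$

*Proof of Theorem 1.* Let $d\in\{0,\delta\}$, $r>\sqrt{2tv}$ and $s=r+2dv$. Since $F(d)\ge1$, the likelihood ratio in (9) is at most $2^{dY}$. On $\{Y\le-r\}$ we have $dY\le0\le-(r/v)(Y+r)$. On $\{Y\ge s\}$ we have $dY\le ds+(s/v)(Y-s)$, because $d\le s/v$. Therefore (8) gives
$$\begin{aligned}
Q_d(Y\le-r)&\le2^{-r^2/v}F(-r/v)\le2^{-r^2/(2v)}<2^{-t},\\
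Q_d(Y\ge s)&\le2^{ds-s^2/v}F(s/v)\le2^{-rs/(2v)}<2^{-t}.
\end{aligned}$$
Thus both essential lower bounds are at least $\mu-\sqrt{2tv}$, and both essential upper bounds are at most $\mu+\sqrt{2tv}+2\delta v$. This is (2).

Inequality (3) follows from $2\sqrt{2t}\le2t+1$ and $2\delta v\le6\sqrt v$. For (4), take $a=1/2$, $\alpha=1$, $\delta=3/\sqrt m$ and $\theta'=2^\delta\theta$. Then $\theta'-\theta\ge(\delta\ln2)/2>1/\sqrt m$. □

*Proof of Corollary 2.* By (9) and $\mathbb E_\theta Y=0$, we have $D(P_\theta\|Q_\delta)=\log F(\delta)\le v\delta^2/2$. □

*Proof of the lower bound in Theorem 3.* Let $m=m^*$ and $\epsilon<\eta<1/2$. Fix weights and an estimator whose error probability is at most $\eta$ throughout $\mathcal I_{a,\alpha}$. Every admissible value of $\log\theta$ must lie within $\delta$ of one of the $m$ numbers $\log\hat\theta(i)$. Hence $m\ge\alpha/(2\delta)$.

Now suppose that (8) holds for some $\theta$ and $v$. Comparing second-order terms at $h=0$ gives $\mathbb E_\theta Y^2\le v/\ln2$, so $\mathbb E_\theta|Y|\le\sqrt{2v}$. Suppose also that $2^{d_1}\theta$ and $2^{d_2}\theta$ lie in $\mathcal I_{a,\alpha}$, where $d_2-d_1=2\delta$ and $|d_1|,|d_2|\le\rho$. Each estimate is wrong for at least one of these two parameters. Adding the two error probabilities and using (9), (8) and Jensen's inequality, we get
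$$2\eta\ge\sum_i\min\{Q_{d_1}(i),Q_{d_2}(i)\}\ge2^{-v\rho^2/2}\,\mathbb E_\theta2^{-\rho|Y|}\ge2^{-v\rho^2/2-\rho\sqrt{2v}}.$$
This says that $\log(1/\eta)\le(1+\rho\sqrt{v/2})^2$. Since $\eta<1/2$, it follows that
$$v\ge\frac2{\rho^2}\left(\sqrt{\log(1/\eta)}-1\right)^2.\tag{10}$$

We use (10) in two ways.

(i) Apply Lemma 4 to $\mathcal I_{a,\alpha}$. Since $\alpha\ge2\delta$, the point $\log(\theta/a)$ lies in a subinterval of $[0,\alpha]$ of length $2\delta$. Its endpoints give (10) with $v=m/\alpha$ and $\rho=2\delta$.

(ii) If $\alpha>2\delta$, apply Lemma 4 to $[a2^\delta,a2^{\alpha-\delta}]$. The choice $d_1=-\delta$, $d_2=\delta$ gives (10) with $v=m/(\alpha-2\delta)$ and $\rho=\delta$.

Letting $\eta\downarrow\epsilon$ in the two resulting bounds gives $m\ge2\beta(\sqrt L-1)^2/\delta^2$. □

*Remark 2.* The two-point inequality remains valid for randomized estimates, and an $m$-state machine has at most $m$ outputs. By Section II-A, the lower bound in (5) therefore holds for all $m$-state estimators.

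## IV. A matching estimator

We use the Gaussian counter of [6]. The version analyzed there puts Gaussian weights on an arithmetic progression of states and vanishingly small weights on the others. Putting Gaussian weights on every state removes the need for that limit and for stochastic monotonicity.

*Proof of the upper bound in Theorem 3.* Let $m$ be the right side of (5), let $v=m/\alpha$, and set
$$a_i=a^{-i}\,2^{-i^2/(2v)},\qquad\hat\theta(i)=a2^{i/v}.$$
For $\theta\in\mathcal I_{a,\alpha}$, put $z=v\log(\theta/a)\in[0,m]$. Completing the square gives
$$P_\theta(i)\propto2^{-(i-z)^2/(2v)}.$$
Call state $i$ *bad* if its estimate is wrong, that is, if $|i-z|\ge r:=v\delta$. Our choice of $m$ ensures that $r\ge1+2L/\delta$.

Divide the states into those with $i\ge z$ and those with $i<z$. Order each group by distance from $z$, counting from $n=0$. The $n$th state of a group is at distance at most $n+1$. The $n$th bad state of that group, if there is one, is at distance at least $n+r$. Since
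$$(n+r)^2-(n+1)^2\ge r(r-1)\ge2vL,$$
the $n$th bad state has at most $2^{-L}=\epsilon$ times the probability of the $n$th state. Summing over the bad states of both groups bounds the error probability by $\epsilon$. □

## V. Discussion

The scale $\sqrt{m/\alpha}$ has a simple source. As $\log\theta$ crosses an interval of length $\alpha$, the mean of $M$ rises by less than $m$, and its derivative is $\ln2$ times the variance. Some parameter therefore has variance $O(m/\alpha)$. A variance bound alone does not give the exponential tails in Theorem 1. Taking a *global* maximum in Lemma 4 controls every exponential moment at once, and by (9) these moments control the rest of the family.

Jain and Tyagi conjectured that no probabilistic counter improves on Gaussian counters, and hence that the term $\log\log(1/\epsilon)$ is necessary. Equation (6) proves the second assertion. Equation (7), whose upper bound comes from a Gaussian counter, proves the first to leading order. We have not shown that Gaussian weights are exactly optimal for a given $m$.

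## References

[1] T. Berg, O. Ordentlich, and O. Shayevitz, "Deterministic finite-memory bias estimation," in *Proc. Conference on Learning Theory*, 2021. arXiv:2206.09390.

[2] T. Berg, O. Ordentlich, and O. Shayevitz, "Statistical inference with limited memory: A survey," arXiv:2312.15225.

[3] H. Chernoff, "A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations," *Annals of Mathematical Statistics*, vol. 23, pp. 493–507, 1952.

[4] R. S. Ellis and C. M. Newman, "Limit theorems for sums of dependent random variables occurring in statistical mechanics," *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, vol. 44, pp. 117–139, 1978.

[5] M. E. Hellman and T. M. Cover, "Learning with finite memory," *Annals of Mathematical Statistics*, vol. 41, pp. 765–782, 1970.

[6] A. Jain and H. Tyagi, "Effective memory shrinkage in estimation," in *Proc. IEEE International Symposium on Information Theory*, 2018, pp. 1071–1075.

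[7] B. Klartag, "On convex perturbations with a bounded isotropic constant," *Geometric and Functional Analysis*, vol. 16, pp. 1274–1290, 2006.

[8] F. T. Leighton and R. L. Rivest, "Estimating a probability using finite memory," *IEEE Transactions on Information Theory*, vol. 32, no. 6, pp. 733–742, 1986.

[9] F. J. Samaniego, "Estimating a binomial parameter with finite memory," *IEEE Transactions on Information Theory*, vol. 19, no. 5, pp. 636–643, 1973.

[10] O. Savin, "Small perturbation solutions for elliptic equations," *Communications in Partial Differential Equations*, vol. 32, pp. 557–578, 2007.
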